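# A One-Point Proof of Global Superlinear Convergence of High-order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamzolov et al. (2024) showed that the Cubic Regularized Newton Method and the Basic Tensor Method converge globally superlinearly on uniformly star-convex functions. We give a proof of a few lines. It compares each new iterate with one point, which divides the segment from the minimizer to the old iterate in the ratio by which the functional gap actually shrank. All function values then cancel, leaving a single inequality between this ratio and the distance to the minimizer. There is no parameter to tune and no polynomial root to estimate, and all orders are treated at once. We recover the explicit rate of the original theorem after correcting an exponent and an index range. Counterexamples show that the general statement needs both corrections.

## 1 Introduction

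Let $\mathbb E$ be a finite-dimensional real space with a Euclidean norm $\|\cdot\|$. We study the problem

$$\min_{x\in\mathbb E} f(x), \tag{1}$$

where $f$ attains its minimum $f^*$ at a point $x^*$ and has the following two properties.

**Definition 1.1.** The $p$-th derivative of $f$ is **$L_p$-Lipschitz** if, in the operator norm,

$$\|D^pf(x)-D^pf(y)\|_{op}\le L_p\|x-y\|\qquad\text{for all }x,y\in\mathbb E. \tag{2}$$

**Definition 1.2.** Let $q\ge2$ and $\mu_q>0$. We call $f$ **$\mu_q$-uniformly star-convex of degree $q$** if, for all $x\in\mathbb E$ and $\alpha\in[0,1]$,

$$f(\alpha x+(1-\alpha)x^*)\le\alpha f(x)+(1-\alpha)f^*-\alpha(1-\alpha)\tfrac{\mu_q}{q}\|x-x^*\|^q. \tag{3}$$

The case $q=2$ is **strong star-convexity**.

The left side of (3) is at least $f^*$. Subtracting $f^*$, dividing by $\alpha$ and letting $\alpha\to0$ gives the growth bound

$$\tfrac{\mu_q}{q}\|x-x^*\|^q\le f(x)-f^*. \tag{4}$$

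Hence, for a starting point $x_0\ne x^*$, the radius

$$D=\max\{\|x-x^*\| : f(x)\le f(x_0)\}$$

is finite and positive.

The Cubic Regularized Newton Method (Nesterov and Polyak, 2006) and the Basic Tensor Method (Nesterov, 2021) minimize a regularized Taylor polynomial at each step. On uniformly convex functions of degree $q<p+1$, they have a global linear rate and a local superlinear rate (Doikov and Nesterov, 2022). Kamzolov et al. (2024, Theorems 3.4 and 3.5) proved under (2) and (3) that the guaranteed contraction factor improves at every iteration, from the first one, and tends to zero.

Their proof uses a technique of Nesterov and Polyak. The new iterate is compared with the points $x_t+\alpha(x^*-x_t)$, and a good $\alpha$ is then sought. The admissible values of $\alpha$ are bounded by the root of a polynomial of degree $p$. A separate lemma shows that this root exists, estimates it in several regimes, and proves that it depends monotonically on the data. This suggests a question:

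<p align="center"><i>Can the same rate be obtained without searching for α?</i></p>

It can, because the step itself supplies a suitable value.

**Contributions.**

1. **A one-point proof.** One comparison point gives an inequality for the observed contraction factor (Theorem 3.2). Substituting two bounds on the distance to $x^*$ gives the superlinear rate (Theorem 3.3). The only outside fact used is Taylor's formula.
2. **One statement for all orders.** The proof covers $p\ge2$, $2\le q<p+1$ and any positive regularization constant $M_p\ge L_p$. This includes the hypotheses of both original theorems.
3. **Two corrections.** The printed tensor rate lacks an exponent when $p>q$, and the printed product is shifted by one index. Appendix B shows that the general theorem is false if either is left unchanged.

## 2 Basic Methods

**Notation.** For the iterates $x_t$, write

$$\Delta_t=f(x_t)-f^*,\qquad r_t=\|x_t-x^*\|.$$

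The constants of the problem enter through

$$c=\frac{\mu_q}{q},\qquad C=\frac{M_p+L_p}{(p+1)!},\qquad \kappa(r)=\frac Cc\,r^{p+1-q}.$$

We assume throughout that $p\ge2$, $2\le q<p+1$, $M_p\ge L_p$ and $M_p>0$. In particular, $\kappa$ is continuous and strictly increasing, with $\kappa(0)=0$.

**High-order model.** The model of $f$ at $x$ is

$$\Omega_x(y)=f(x)+\sum_{k=1}^p\frac1{k!}D^kf(x)[y-x]^k+\frac{M_p}{(p+1)!}\|y-x\|^{p+1}.$$

By Taylor's formula and (2), the Taylor polynomial differs from $f(y)$ by at most $\frac{L_p}{(p+1)!}\|y-x\|^{p+1}$. Therefore

$$0\le\Omega_x(y)-f(y)\le C\|y-x\|^{p+1}. \tag{5}$$

The model is coercive, so it has a global minimizer. The Basic Tensor Method takes any

$$x_{t+1}\in\operatorname*{argmin}_{y\in\mathbb E}\Omega_{x_t}(y). \tag{6}$$

The Cubic Regularized Newton Method is the case $p=2$. By (5) and (6),

$$f(x_{t+1})\le\Omega_{x_t}(y)\qquad\text{for all }y\in\mathbb E. \tag{7}$$

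Taking $y=x_t$ shows that $\Delta_{t+1}\le\Delta_t$, so $r_t\le D$ for all $t$. Once a gap vanishes, so do all later ones, and the rate bounds below hold trivially. We therefore consider only steps with $\Delta_t>0$.

## 3 Global Superlinear Convergence from One Comparison Point

We use the definition of Kamzolov et al. (2024).

**Definition 3.1.** A method converges **globally superlinearly** if there are numbers $1>\zeta_0>\zeta_1>\cdots$, tending to zero, such that $\Delta_{t+1}\le\zeta_t\Delta_t$ for every $t\ge0$.

The idea is to draw the chord of the graph of $f$ between $x^*$ and $x_t$, and to take the point $y$ at which the chord has height $f(x_{t+1})$. At $y$, the model lies on or above the chord by (7), while $f$ lies below it by the margin in (3). So this margin cannot exceed the model error (5).

We express the result through

$$\varphi(\rho)=\frac{\rho}{(1-\rho)^p}.$$

Its numerator increases from $0$ and its denominator decreases to $0$. Thus $\varphi$ is a continuous increasing bijection from $[0,1)$ onto $[0,\infty)$. We first treat one step and then the whole sequence.

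**Theorem 3.2.** *Let $f$ satisfy (2) and (3). At each step of method (6), the ratio $\rho_t=\Delta_{t+1}/\Delta_t$ lies in $[0,1)$ and satisfies*

$$\varphi(\rho_t)\le\kappa(r_t). \tag{8}$$

*Proof.* By (3), the derivative of $f$ at $x_t$ along $x^*-x_t$ is at most $-\Delta_t<0$. The model $\Omega_{x_t}$ has the same value and gradient at $x_t$, so it takes values below $f(x_t)$. By (7), $\rho_t\in[0,1)$.

Put $y=\rho_tx_t+(1-\rho_t)x^*$. Then $\rho_tf(x_t)+(1-\rho_t)f^*=f(x_{t+1})$ and $\|y-x_t\|=(1-\rho_t)r_t$. Hence

$$c\,\rho_t(1-\rho_t)\,r_t^q\ \overset{(3)}{\le}\ f(x_{t+1})-f(y)\ \overset{(7)}{\le}\ \Omega_{x_t}(y)-f(y)\ \overset{(5)}{\le}\ C(1-\rho_t)^{p+1}r_t^{p+1}.$$

Divide by $c(1-\rho_t)^{p+1}r_t^q>0$. ∎

**Theorem 3.3.** *Let $f$ satisfy (2) and (3). Define*

$$\alpha^{low}=\tfrac12\min\{1,\kappa(D)^{-1/p}\},\qquad R_t=\Big(\frac{(1-\alpha^{low})^t\Delta_0}{c}\Big)^{1/q},\qquad\kappa_t^{sl}=\kappa(R_t),$$

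*and let $\alpha_t^{sl}\in(0,1)$ solve $\kappa_t^{sl}\alpha^p+\alpha-1=0$. Then method (6) converges globally superlinearly with $\zeta_t=1-\alpha_t^{sl}$. In particular, for all $t\ge0$ and $T\ge1$,*

$$\Delta_{t+1}\le(1-\alpha_t^{sl})\Delta_t,\qquad\Delta_T\le\Delta_0\prod_{t=0}^{T-1}(1-\alpha_t^{sl}). \tag{9}$$

*Proof.* The equation for $\alpha_t^{sl}$ says that $\zeta_t=\varphi^{-1}(\kappa(R_t))$. So $\zeta_t\in(0,1)$ is well defined, and it decreases strictly to zero because $R_t$ does.

Write $a=\alpha^{low}$. Since $r_t\le D$ and $2^{-p}\le\frac12\le1-a$,

$$\varphi(\rho_t)\overset{(8)}{\le}\kappa(D)\le\frac{2^{-p}}{a^p}\le\frac{1-a}{a^p}=\varphi(1-a).$$

Thus $\rho_t\le1-a$ at every step. It follows that $\Delta_t\le(1-a)^t\Delta_0$, and (4) gives $r_t\le R_t$. Therefore

$$\varphi(\rho_t)\overset{(8)}{\le}\kappa(R_t)=\varphi(\zeta_t),$$

that is, $\rho_t\le\zeta_t$. Multiplying over $t=0,\dots,T-1$ completes (9). ∎

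The rest of this section matches the result with the statements of Kamzolov et al. (2024).

**The cubic case.** For $p=q=2$ and $\mu=\mu_2$, the constants are

$$\alpha^{low}=\min\Big\{\tfrac12,\sqrt{\tfrac{3\mu}{4(M_2+L_2)D}}\Big\},\qquad\kappa_t^{sl}=\tfrac{\sqrt2(M_2+L_2)}{3\mu^{3/2}}(1-\alpha^{low})^{t/2}\Delta_0^{1/2},\qquad\alpha_t^{sl}=\tfrac{\sqrt{1+4\kappa_t^{sl}}-1}{2\kappa_t^{sl}}.$$

These are exactly the constants of their Theorem 3.4.

**The tensor case.** Their Theorem 3.5 has the same $\alpha^{low}$ and the same equation for $\alpha_t^{sl}$. In our notation, it prints $\kappa_t^{sl}$ as $(C/c)R_t$ instead of $(C/c)R_t^{p+1-q}$. The two agree for $p=q$. For $p>q$, our value is the one their argument yields. It gives a bound at least as strong as the printed one whenever $R_t\le1$, and otherwise the printed bound can fail (Example B.1).

**Comparison of the proofs.** Inequality (8) is equivalent to their one-step bound (Theorem B.1 there). Indeed, their condition $\kappa(r_t)\alpha^p+\alpha-1\le0$ on $\alpha\in(0,1)$ reads $\kappa(r_t)\le\varphi(1-\alpha)$. The idea of inserting the linear rate into (4) is also theirs, and it is built into the definition of $\kappa_t^{sl}$.

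The simplification comes from choosing the comparison point after the step. This replaces their three-term recurrence in a free parameter by a comparison of two products. The resulting inequality has the ratio on one side and the distance on the other, so distance bounds can be substituted directly. Their analysis of the root (Lemmas 3.3 and B.2 there), with its separate regimes and its estimates near zero, is no longer needed.

## 4 Conclusion

**Limitations.** As in the original theorem, each model is minimized exactly and globally. The monotone quantities are the bounds $\zeta_t$, and no monotonicity is claimed for the observed ratios $\rho_t$.

The original theorems print the product in (9) over $t=1,\dots,T$. We read this as an index slip, since their proofs also give $t=0,\dots,T-1$. The shifted product is false in general (Example B.2). In the special case $p=q$ we neither prove nor refute it.

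**Conclusion and future work.** Global superlinear convergence, with its explicit rate, follows from bounding the single number $f(x_{t+1})-f(y)$ from both sides. The argument needs only property (5) of the model, which already forces its value and gradient at $x$ to match those of $f$. It therefore applies to any method that minimizes such a model, including the exact high-order proximal-point method. Accelerated methods need not decrease $f$ at each step, so the point $y$ may leave the segment. It would be interesting to find a substitute for it in that setting.

## A Related Works

The use of (5) and (7) along the segment to a minimizer goes back to Nesterov and Polyak (2006). They treated star-convex functions and obtained a superlinear final phase under quadratic growth. Nesterov (2021) developed the corresponding estimates for tensor methods, and Necoara and Lupu (2020) studied general high-order upper models.

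For uniformly convex functions, Doikov and Nesterov (2021) derived a linear rate by optimizing over the point on the segment. Doikov and Nesterov (2022, Theorems 3 and 4) used recurrences that, like (8), are implicit in the new gap. Their derivation uses the gradient at $x_{t+1}$ and convexity between consecutive iterates, which (3) does not provide.

Several works give related superlinear rates in other settings. Hanzely et al. (2024, Theorem 7) follow Kamzolov et al. for Newton methods with step sizes, working in local norms. Ahookhosh et al. (2026) treat high-order proximal-point methods on strongly quasar-convex functions. Agafonov et al. (2026) treat a parameter-free second-order method on strongly convex functions. We are not aware of an earlier proof of the present theorem that selects the comparison point by the observed ratio of gaps.

## B Necessity of the Two Corrections

Nothing in this appendix is used in Section 3. Both examples take $f(x)=x^2$ on $\mathbb R$, which satisfies (3) with $q=2$ and $\mu_2=2$, so $c=1$. For $p\ge2$, it satisfies (2) with any $L_p\ge0$ and equals its own Taylor polynomial. The model is strictly convex, and for $x_0>0$ its minimizer $x_1\in(0,x_0)$ is determined by

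$$2x_1=\frac{M_p}{p!}(x_0-x_1)^p. \tag{10}$$

Both examples meet the original hypotheses $p\ge q$ and $M_p\ge pL_p$. We use the bound $\varphi^{-1}(z)\le z$, which holds because $\varphi(\rho)\ge\rho$.

**Example B.1 (the exponent).** Let $p=3$, $L_3=1/9$, $M_3=1/3$ and $x_0=12$. By (10), $x_1=6$, so $\rho_0=1/4$. Here $C=1/54$ and $R_0=12$, so the printed value of $\kappa_0^{sl}$ is $(C/c)R_0=2/9$. The printed one-step bound would give

$$\tfrac14=\rho_0\le\varphi^{-1}\big(\tfrac29\big)\le\tfrac29,$$

which is false.

**Example B.2 (the index range).** Let $p=7$, $L_7=0$, $M_7=2\cdot7!/3^7$ and $x_0=4$. By (10), $x_1=1$, so $\rho_0=1/16$. Here $C=1/(4\cdot3^7)$ and $D=R_0=4$. Thus $\kappa(D)=1024/2187<1$ and $\alpha^{low}=1/2$. With the corrected exponent, $\kappa_1^{sl}=\kappa(4/\sqrt2)=128/2187$. The product over $t=1,\dots,T$, taken at $T=1$, would give

$$\tfrac1{16}=\rho_0\le\varphi^{-1}\big(\tfrac{128}{2187}\big)\le\tfrac{128}{2187},$$

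which is false because $16\cdot128=2048<2187$.
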